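\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[The cross-entropy method and hidden building blocks]{The online cross-entropy method optimizes hidden building blocks in near-optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider objectives assembled from $m$ arbitrary Boolean functions on unknown disjoint blocks of $n$ variables. Suppose that each block is satisfied by a constant fraction of its assignments and that the blocks have comparable positive effects. We prove that the memoryless online cross-entropy method converges to a global optimum within $\widetilde O((m+\sigma^2)\log n)$ evaluations, where $\sigma\ge0$ is the noise level. Up to logarithmic factors, this is optimal among all black-box algorithms. The sliding-window and batch variants also converge, using $\widetilde O((m+\sigma^2)^{3/2})$ additional evaluations.
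\end{abstract}

\maketitle

\section{Introduction}

The cross-entropy method (CEM) \cite{Rub} optimizes a function by moving a sampling distribution towards its best samples. Szita and L\H{o}rincz \cite{SL} introduced two online variants, one with a sliding window and one that stores only a threshold besides the distribution. They proved that both sample the optimum with high probability if the stepsize is small enough. They also pointed out that a guarantee of this kind is weak, because it would hold for a slow random walk that makes no use of selection. It leaves open which problems these algorithms solve efficiently. The question is most pressing when the variables interact, since the sampling distribution treats them as independent.

In this paper we answer it for objectives made of \emph{building blocks}. The variables are split into $m$ hidden blocks, and the objective rewards each block for satisfying a hidden Boolean condition. The blocks may have any size, and the conditions may be conjunctions, parities, random functions or anything else. We show that all three variants of the CEM converge to a global optimum, with a stepsize that depends on the number $n$ of variables only through $\log\log n$. For the memoryless variant the number of evaluations is nearly linear in $m$ and logarithmic in $n$ (Corollary \ref{cor:main}). Thus arbitrary interactions inside the blocks cost only logarithmic factors, compared with the best possible algorithm for counting ones in $m$ bits. On some of these objectives the CEM needs polylogarithmically many evaluations, while simulated annealing needs $\Omega(n/\log^2n)$.

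The proof uses two features of the online algorithms. First, an update towards a single sample is the noise operator of Boolean analysis, which gives exact formulas free of the dimension. Second, the memoryless threshold performs a deterministic rotation modulo its own stepsize. For suitable parameters it sweeps all likely objective values once per period, so every block receives a steady amount of selection.

\section{The algorithms}

\subsection{The building-block task}

Let $B_1,\dots,B_m$ be a partition of $\{1,\dots,n\}$, and let $g_j:\{0,1\}^{B_j}\to\{0,1\}$ be arbitrary. The task is to maximize
\[
 f(x)=\Phi\bigl(g_1(x_{B_1}),\dots,g_m(x_{B_m})\bigr),\qquad x\in\{0,1\}^n .
\]
Here $\Phi:\{0,1\}^m\to\mathbb R$ is any function that increases by at least $1$ and at most $W$ whenever one argument changes from $0$ to $1$. Weighted sums with weights in $[1,W]$ are an example. The algorithms know neither the partition, nor the $g_j$, nor $\Phi$.

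We write $\Pr_p$ and $\E_p$ for sampling from the product of Bernoulli distributions with parameter vector $p$. The initial vector $p_0\in(0,1)^n$ is assumed to satisfy
\[
 \E_{p_0}\,g_j\ge\delta>0\qquad(j=1,\dots,m).
\]
The global maximizers are exactly the points at which all $g_j$ equal $1$. Their initial probability can be as small as $\delta^m$.

An evaluation of $x$ returns $Y=f(x)+\xi$. The noise variables are identically distributed, independent of each other and of the sampling, and satisfy $\E e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. The noiseless case is $\sigma=0$. Put
\[
 v:=W^2m+\sigma^2 .
\]
The $g_j$ are independent under every $\Pr_p$. The bounded differences inequality, in its moment generating function form \cite{BLM}, therefore gives
\begin{equation}\label{eq:conc}
 \Var_p Y\le v,\qquad \Pr\nolimits_p\bigl(|Y-\E_pf|>u\bigr)\le 2e^{-u^2/(2v)} .
\end{equation}

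\subsection{The basic CE method}

Let $1\le N_e<N$, let $\rho=N_e/N$ be the selection ratio, and let $\alpha$ be the smoothing factor. We work with the stepsize per elite sample, $\eta:=\alpha/N_e$. An iteration draws $x^1,\dots,x^N$ from $\Pr_{p_t}$, lets $E$ be the index set of the $N_e$ best observed values, and sets
\[
 p_{t+1}=p_t+\eta\sum_{k\in E}(x^k-p_t).
\]
Ties are broken uniformly at random. This algorithm is also known as population-based incremental learning \cite{KW}.

\subsection{The online CE methods}

At step $t$, both variants of \cite{SL} draw one sample $x^{(t)}$ from $\Pr_{p_t}$ and observe its value $Y_t$. The sample is \emph{elite} if $Y_t\ge\gamma_t$, and
\begin{equation}\label{eq:online}
 p_{t+1}=p_t+\eta\,\one\{Y_t\ge\gamma_t\}\,(x^{(t)}-p_t).
\end{equation}

In the \emph{sliding-window variant}, $\gamma_t=+\infty$ for $t<N$. Afterwards $\gamma_t$ is the $N_e$-th largest of $Y_{t-N+1},\dots,Y_{t-1}$. This is equivalent to the test in \cite{SL}, where the window also contains $Y_t$.

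In the \emph{memoryless variant},
\begin{equation}\label{eq:threshold}
 \gamma_{t+1}=\gamma_t+\bigl(\one\{Y_t\ge\gamma_t\}-\rho\bigr)\Delta
\end{equation}
with a constant $\Delta>0$. We take for $\gamma_0$ the observed value of one preliminary sample from $\Pr_{p_0}$.

Let $\F_t$ be the history before $x^{(t)}$ is drawn. In both variants $\gamma_t$ is $\F_t$-measurable. As in \cite{SL}, there are almost surely infinitely many elite samples. Indeed, while no sample is elite, the values are drawn independently from one distribution. The memoryless threshold then tends to $-\infty$, and the last of $N$ fresh values is a largest one with probability at least $1/N$.

\section{Convergence analysis}

Throughout, $L\ge1$ is a confidence parameter and logarithms are natural. We say that block $j$ \emph{settles by time $T$} if there is a point $y$ with $g_j(y)=1$ such that the restriction of $p_t$ to $B_j$ converges to $y$ and stays within $\ell_1$-distance $e^{-L}$ of $y$ for all $t\ge T$. A run \emph{succeeds by time $T$} if all blocks settle by then. In that case $p_t$ converges to a global maximizer $x^*$, and $\Pr_{p_t}(x^*)\ge1-me^{-L}$ for all $t\ge T$.

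\subsection{Earlier results}

Costa, Jones and Kroese \cite{CJK} proved that the basic CEM with constant smoothing converges to some vertex, and that it samples an optimum with probability tending to $1$ as $\alpha\to0$. This is the statement transferred to the online variants in \cite{SL}; see \cite{WK} for extensions. The general argument needs a stepsize exponentially small in $n$ and does not identify the limit.

Polynomial runtime bounds for algorithms with a product model concern particular objectives, such as OneMax, LeadingOnes and linear functions \cite{KW}, noisy OneMax \cite{FKKS}, and a benchmark with deceptive two-bit blocks \cite{DK}. Our class contains the royal road functions with disjoint blocks \cite{MHF}. It also contains concatenated parities, on which a product model was observed to work well in experiments \cite{CY}. Doerr, Sudholt and Witt \cite{DSW} showed that the $(1+1)$ evolutionary algorithm optimizes Boolean subfunctions on disjoint blocks in parallel. Streeter \cite{Str} optimized sums of arbitrary real functions on blocks of size $k$ with $O(2^kn\log n)$ evaluations, by first learning the partition.

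The work closest to ours is that of Livnat, Papadimitriou, Rubinstein, Valiant and Wan \cite{LPRVW}. They treat a single Boolean function in a population-genetic model, where the selection step is computed in expectation and has strength below $1/n$. They prove convergence to a satisfying assignment with population size and time polynomial in $n$; the time bound contains a factor $n^8$. We borrow their idea of using the biased Fourier expansion to pay for sampling variance with the gain from selection. The update \eqref{eq:online} is also the linear reward-inaction rule of learning automata. For a fixed common payoff, Narendra and Wheeler \cite{NW} showed that this rule does not decrease the expected payoff, which is the sign information in \eqref{eq:drift} below. In our setting the selection acting on a block depends on all other blocks and on the past, and it may vanish at most steps.

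\subsection{The CE update as a noise operator}

Fix a block $B$ with function $g$, and restrict all vectors to $B$. Let $s_i=\sqrt{p_i(1-p_i)}$. The functions $\chi_S(x)=\prod_{i\in S}(x_i-p_i)/s_i$, $S\subseteq B$, form an orthonormal basis under $\Pr_p$; see \cite[Chapter 8]{OD}. With $\hat g(S)=\E_p[g\chi_S]$, every parameter vector $q$ satisfies
\begin{equation}\label{eq:taylor}
 \E_q g=\sum_{S}\hat g(S)\prod_{i\in S}\frac{q_i-p_i}{s_i}.
\end{equation}
For $0\le\theta\le1$ define
\[
 D_\theta(p):=\sum_{S\ne\emptyset}\theta^{|S|}\,\hat g(S)^2 .
\]
This is nondecreasing in $\theta$, and
\begin{equation}\label{eq:D}
 D_\theta\le\theta,\qquad D_\theta\le\frac\theta\eta D_\eta\quad(\theta\le\eta),\qquad \sum_i\hat g(\{i\})^2\le \frac{D_\eta}{\eta}.
\end{equation}

\begin{lem}\label{lem:noise}
Draw $x$ from $\Pr_p$, and put $p'=p+\eta(x-p)$ and $X=\E_{p'}g-\E_pg$. Then $\E X=0$ and $\E[g(x)X]=D_\eta(p)$. If $0\le\theta\le1-\eta^2$, then
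\[
 \E\bigl[D_\theta(p')+X^2\bigr]\le D_{\theta+\eta^2}(p).
\]
\end{lem}

\begin{proof}
By \eqref{eq:taylor}, $X=\sum_{S\neq\emptyset}\eta^{|S|}\hat g(S)\chi_S(x)$, which gives the first two claims.

For the third, note that $(\E_qg)^2+D_\theta(q)=\E[g(y)g(y')]$, where the pairs $(y_i,y_i')$ are independent, with both means $q_i$ and covariance $\theta q_i(1-q_i)$. Take $q=p'$ and average over $x$. The pairs remain independent, their means become $p_i$, and their covariance becomes
\[
 \theta\,\E[p_i'(1-p_i')]+\Var p_i'=\theta's_i^2,\qquad \theta':=\theta(1-\eta^2)+\eta^2 .
\]
Hence $\E[(\E_{p'}g)^2+D_\theta(p')]=(\E_pg)^2+D_{\theta'}(p)$. Now use $\E X=0$ and $\theta'\le\theta+\eta^2$.
\end{proof}

When $n$ is large, one update can move the sampling distribution by almost $1$ in total variation. Nevertheless, it hardly moves the expectation of any function chosen in advance.

\begin{lem}\label{lem:jump}
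Let $h:\{0,1\}^n\to[0,1]$ and $k\eta\le1/4$. Draw $x^1,\dots,x^k$ independently from $\Pr_p$, and put $p'=p+\eta\sum_r(x^r-p)$. Then
\[
 \Pr\bigl(|\E_{p'}h-\E_ph|>\sqrt k\,\eta L\bigr)\le8e^{-L}.
\]
\end{lem}

\begin{proof}
Let $H(q)=\E_qh$ and $Z=(H(p')-H(p))/(\sqrt k\,\eta)$. Since $H$ is multilinear, $\E Z=0$, and changing $x^r_i$ from $0$ to $1$ changes $Z$ by $\partial_{r,i}Z=\partial_iH(p')/\sqrt k\in[-1,1]$. We have $p_i'(1-p_i')\ge(3/4)^2s_i^2$. Bessel's inequality under $\Pr_{p'}$ therefore gives, at every point,
\[
 \sum_{r,i}s_i^2(\partial_{r,i}Z)^2\le\frac{16}9\sum_ip_i'(1-p_i')\,\partial_iH(p')^2\le\frac{16}9\Var_{p'}h\le\frac12 .
\]
We finish by the standard passage from a Poincar\'e inequality to exponential moments \cite[Chapter 3]{BLM}. Let $\varphi(s)=\E e^{sZ}$, $|s|\le1$. Since $|\partial_{r,i}e^{sZ/2}|\le\frac{|s|}2e^{1/2}|\partial_{r,i}Z|\,e^{sZ/2}$, the Efron--Stein inequality yields
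\[
 \varphi(s)-\varphi(s/2)^2\le\frac{es^2}8\varphi(s).
\]
Thus $\log\varphi(s)\le2\log\varphi(s/2)+es^2/4$. Iterating gives $\varphi(\pm1)\le e^{e/2}<4$, and Markov's inequality applies.
\end{proof}

For an online method, call step $t$ \emph{calm for $h$} if $|\E_{p_{t+1}}h-\E_{p_t}h|\le\eta L$. Suppose that $h$ takes values in $[0,1]$ and is determined by $\F_t$. By Lemma \ref{lem:jump}, the conditional probability that step $t$ is not calm for $h$ is at most $8e^{-L}$, whatever the threshold is.

\subsection{A single block under online selection}

Keep the block fixed and consider \eqref{eq:online}. For a sample with value $Y$, let $Y^0$ and $Y^1$ be the values obtained by replacing $g$ with $0$ and with $1$, keeping the other blocks and the noise unchanged. They are independent of $x_B$, and $1\le Y^1-Y^0\le W$. Put
\[
 G_t=\E_{p_t}g,\qquad a_t=\Pr\nolimits_{p_t}(Y^0\ge\gamma_t),\qquad b_t=\Pr\nolimits_{p_t}(Y^0<\gamma_t\le Y^1),
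\]
where $\gamma_t$ is held fixed. Given $\F_t$ and $x^{(t)}_B$, the sample is elite with probability $a_t+b_tg(x^{(t)}_B)$. Thus $b_t$ measures the selection acting on the block, and $\pi_t:=a_t+b_tG_t$ is the probability of an update.

Write $\E_t$ for expectation given $\F_t$, and let $X_t=G_{t+1}-G_t$. Lemma \ref{lem:noise} gives
\begin{align}
 \E_tX_t&=b_tD_\eta(p_t)\ge0,\label{eq:drift}\\
 \E_t\bigl[D_\theta(p_{t+1})+X_t^2\bigr]&\le(1-a_t)D_\theta(p_t)+(a_t+b_t)D_{\theta+\eta^2}(p_t)\notag\\
 &\le(1+b_t)D_{\theta+\eta^2}(p_t).\label{eq:var}
\end{align}

\begin{prop}\label{prop:block}
Consider \eqref{eq:online} with any $\F_t$-measurable thresholds that almost surely produce infinitely many elite samples. Let $K,T$ be positive integers, $\eta\le\delta/(12KL^2)$ and $e^{-L}\le\delta/8$. Consider the following two events.
\begin{itemize}
\item[(H1)] The sum of $b_t$ is at least $1$ over any $K$ consecutive times in $[0,T)$ at all of which $G_t>\delta/2$.
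\item[(H2)] $\displaystyle \eta^2\sum_{t<T}\pi_t\ge\log n+4L+4\Bigl(\frac{\eta L}{\delta}\sum_{t<T}b_t\Bigr)^{1/2}$.
\end{itemize}
The probability that both hold and the block does not settle by time $T$ is at most $14Te^{-L}$.
\end{prop}

\begin{proof}
\emph{Step 1: the satisfying assignments are not lost.}
A step with $b_t=0$ adds variance to $G_t$ but no drift. We charge this variance to the selection in the preceding $K$ steps. Set $b_{-1}=1$ and $b_u=0$ for $u<-1$. For $u\le t$ define
\[
 w_{u,t}=b_u\,e^{-(t-u)/K}\prod_{l=u}^{t-1}\frac1{1+b_l},\qquad
 \Gamma_t=\sum_{u=t-K}^{t-1}w_{u,t}\,D_{(K-t+u)\eta^2}(p_t).
\]
Let $\tau$ be the first $t\ge0$ with $b_{t-K+1}+\dots+b_t<1$. It is a stopping time, and $\tau\ge K-1$. For $t<\tau$, telescoping gives
\[
 \sum_{u=t+1-K}^{t}w_{u,t+1}\ge e^{-1}\Bigl(1-\prod_{l=t+1-K}^t\frac1{1+b_l}\Bigr)\ge\frac1{2e}>\frac16 .
\]
Apply \eqref{eq:var} with $\theta=(K-t-1+u)\eta^2$, multiply by the $\F_t$-measurable number $e^{1/K}w_{u,t+1}=w_{u,t}/(1+b_t)$, and sum over $t+1-K\le u\le t$. By \eqref{eq:D} and \eqref{eq:drift},
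\begin{equation}\label{eq:charge}
 e^{1/K}\E_t\Gamma_{t+1}+\tfrac16\E_tX_t^2\le\Gamma_t+b_tD_{K\eta^2}(p_t)\le\Gamma_t+K\eta\,\E_tX_t .
\end{equation}

Let $\lambda=1/(6K\eta L)$ and $\tilde X_t=\max(X_t,-\eta L)$. Then $e^{-\lambda\tilde X_t}\le e^{1/K}$. Also $e^{-\lambda\tilde X_t}\le1-\lambda X_t+\lambda^2X_t^2$, because $e^z\le1+z+z^2$ for $z\le1$. For $t<\tau$, \eqref{eq:charge} now implies
\begin{align*}
 \E_t\bigl[e^{-\lambda\tilde X_t}(1+6\lambda^2\Gamma_{t+1})\bigr]
 &\le1-\lambda\E_tX_t+6\lambda^2\bigl(\Gamma_t+K\eta\,\E_tX_t\bigr)\\
 &\le1+6\lambda^2\Gamma_t .
\end{align*}
Hence $(1+6\lambda^2\Gamma_t)\exp(-\lambda\sum_{u=0}^{t-1}\tilde X_u)$, stopped at $\tau$, is a nonnegative supermartingale. Its initial value is at most $1+6\lambda^2K\eta^2\le2$, and $\lambda\delta/2\ge L$. By the maximal inequality, $\sum_{u=0}^{t-1}\tilde X_u>-\delta/2$ for all $t\le\tau$, except with probability $2e^{-L}$.

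Except with further probability $8Te^{-L}$, the first $T$ steps are calm for $g$, so that $\tilde X_t=X_t$. Then $G_t>\delta/2$ for all $t\le\min(\tau,T)$. Under (H1) this rules out $\tau<T$. Therefore $G_t>\delta/2$ for all $t\le T$.

\emph{Step 2: the block approaches a vertex.}
Let
\[
 V_t=\sum_{i\in B}p_{t,i}(1-p_{t,i}),\qquad \kappa_t(x)=\sum_{i\in B}(1-2p_{t,i})(x_i-p_{t,i}).
\]
For a bit $x$ we have $(x-p)^2=p(1-p)+(1-2p)(x-p)$. So an elite sample $x$ replaces $V_t$ by $(1-\eta^2)V_t+\eta(1-\eta)\kappa_t(x)$. Since $\kappa_t$ has mean zero,
\begin{equation}\label{eq:V}
 \E_tV_{t+1}=(1-\eta^2\pi_t)V_t+\eta(1-\eta)\,b_t\,\E_{p_t}[g\kappa_t].
\end{equation}
We claim that whenever $G_t>\delta/2$,
\begin{equation}\label{eq:kappa}
 \eta\,\E_{p_t}[g\kappa_t]\le V_t\sqrt{8\eta D_\eta(p_t)/\delta}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:D}, $\E_{p_t}[g\kappa_t]\le\sqrt{V_tD_\eta(p_t)/\eta}$. This proves the claim if $V_t>\delta/8$. Otherwise let $y$ be the nearest vertex, $u_i=|p_{t,i}-y_i|$ and $U=\sum_iu_i$. Then $\Pr_{p_t}(x_B\ne y)\le U\le2V_t\le\delta/4<G_t$, so $g(y)=1$. For $x\ne y$,
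\[
 \kappa_t(x)=\sum_i(1-2u_i)(|x_i-y_i|-u_i)\ge1-3U\ge0 .
\]
Hence $\E_{p_t}[g\kappa_t]=-\E_{p_t}[(1-g)\kappa_t]\le0$, and \eqref{eq:kappa} follows.

Put $r_t=b_t\sqrt{8\eta D_\eta(p_t)/\delta}$. By \eqref{eq:V} and \eqref{eq:kappa}, the process
\[
 V_t\exp\Bigl(\sum_{u=0}^{t-1}(\eta^2\pi_u-r_u)\Bigr),
\]
stopped when $G_t\le\delta/2$, is a supermartingale. Its value at time $T$ is at most $ne^L$, except with probability $e^{-L}$.

To bound $\sum r_t$, let $A_t=\sum_{u=0}^{t-1}\E_uX_u$. Since $0\le G_t\le1$, we have $\E_t(2-G_{t+1})\le(2-G_t)e^{-\E_tX_t/2}$. Thus $(2-G_t)e^{A_t/2}$ is a supermartingale, and $A_T\le2L$ except with probability $2e^{-L}$. In that case \eqref{eq:drift} and Cauchy--Schwarz give
\[
 \sum_{t=0}^{T-1}r_t\le\Bigl(\frac{8\eta}\delta A_T\sum_{t=0}^{T-1}b_t\Bigr)^{1/2}\le4\Bigl(\frac{\eta L}\delta\sum_{t=0}^{T-1}b_t\Bigr)^{1/2}.
\]
Under (H1) and (H2), and outside the exceptional events, we obtain $V_T\le e^{-3L}$. As above, the vertex $y$ nearest to $p_T$ satisfies $g(y)=1$, and its $\ell_1$-distance from $p_T$ is at most $2e^{-3L}\le e^{-2L}$.

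\emph{Step 3: the block stays there.}
Condition on $\F_T$ and fix this $y$. Let $d(x)$ be the Hamming distance from $y$, and $U_t=\E_{p_t}d=\|p_t-y\|_1$. An elite sample $x$ adds $\eta(d(x)-U_t)$ to $U_t$. If $U_t\le1$, then
\[
 \E_tU_{t+1}-U_t=-\eta b_t\,\E_{p_t}[(1-g)(d-U_t)]\le0,
\]
because $g(x)=0$ implies $d(x)\ge1$. So $U_t$, $t\ge T$, stopped when it exceeds $e^{-L}$, is a nonnegative supermartingale. Except with probability $e^{-L}$, it is never stopped and it converges. An elite sample with $x_B\ne y$ then raises $U_t$ by at least $\eta/2$, so there are finitely many of these. Each of the infinitely many other elite samples multiplies $U_t$ by $1-\eta$. Hence $U_t\to0$.

The exceptional probabilities add up to $(8T+6)e^{-L}\le14Te^{-L}$.
\end{proof}

\subsection{The memoryless CE method}

The heuristic derivation in \cite{SL} suggests a small $\Delta$, so that $\gamma_t$ tracks a quantile. We use the large value $\Delta=N$. The threshold then rises by $N-N_e$ after an elite sample and falls by $N_e$ otherwise. In either case,
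\begin{equation}\label{eq:rot}
 \gamma_t\equiv\gamma_0-tN_e\pmod N .
\end{equation}

\begin{thm}\label{thm:main}
Let $N_e$ and $N$ be coprime, with $\min(N_e,N-N_e)\ge26\sqrt{vL}$. Run the memoryless variant with $\rho=N_e/N$, $\Delta=N$ and $\eta\le\delta/(24WNL^2)$. Let $T$ be a multiple of $N$ such that
\[
 T\ge\frac8{\rho\eta^2}\Bigl(\log n+\frac{400\,WL}{\rho\,\delta N\eta}\Bigr).
\]
Then, on every building-block task, the run succeeds by time $T$ with probability at least $1-40\,mNTe^{-L}$.
\end{thm}

\begin{proof}
We may assume $40mNTe^{-L}<1$. Then $Ne^{-L}\le1/40$ and $e^{-L}\le1/T\le\delta/8$. Put
\[
 R=\sqrt{2vL},\qquad \mu_t=\E_{p_t}f,\qquad I_t=[\mu_t-R,\mu_t+R].
\]
Then $R\ge W\ge1$ and $\min(N_e,N-N_e)\ge18R$. By \eqref{eq:conc}, $\Pr_{p_t}(Y\notin I_t)\le2e^{-L}$.

\emph{Step 1: a good event.}
Fix $t<T$. By \eqref{eq:rot} and coprimality, the thresholds $\gamma_t,\dots,\gamma_{t+N-1}$ represent each class of $\gamma_0+\mathbb Z$ modulo $N$ exactly once. Let $J_t$ be the set of $u\in[t,t+N)$ for which $\gamma_u$ is congruent to a point $y_u\in[\mu_t-4R,\mu_t+4R]$. These points enumerate the elements of $\gamma_0+\mathbb Z$ in that interval. By \eqref{eq:rot}, both $J_t$ and the $y_u$ are already determined by $\F_t$.

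For each block and each $u\in J_t$, define
\[
 h_u(x)=\Pr(Y^0<y_u\le Y^1\mid x).
\]
An interval $(Y^0,Y^1]$ contains between $1$ and $\lceil W\rceil$ points of $\gamma_0+\mathbb Z$. If $Y\in I_t$, all of them are among the $y_u$. Therefore
\begin{equation}\label{eq:count}
 \sum_{u\in J_t}h_u\le2W,\qquad \E_{p_t}\sum_{u\in J_t}h_u\ge1-2e^{-L}.
\end{equation}

Consider the event that $\gamma_0\in I_0$, that $Y_t\in I_t$ for all $t<T$, and that for all $t\le l<\min(t+N,T)$ step $l$ is calm for the functions
\[
 x\mapsto\Pr(f(x)+\xi\in I_t)\qquad\text{and}\qquad \frac1{2W}\sum_{u\in J_t,\ u>l}h_u\quad\text{(one for each block)}.
\]
Its complement has probability at most $(4T+16mNT)e^{-L}$. We show that on this event (H1) and (H2) hold for every block, with $K=2N$.

\emph{Step 2: the position of the threshold.}
Let $t<T$ and $t\le u\le\min(t+N,T)$. Calmness gives $\Pr_{p_u}(Y\in I_t)\ge1-2e^{-L}-N\eta L>1/2$. Since also $\Pr_{p_u}(Y\in I_u)>1/2$, the two intervals meet, and
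\begin{equation}\label{eq:mean}
 |\mu_u-\mu_t|\le2R .
\end{equation}
Next, $Z_t=\gamma_t-\mu_t$ stays in $[-N_e-3R,\;N-N_e+3R]$ for $t\le T$. This holds at $t=0$. If sample $t$ is elite, then $Z_t\le R$, and \eqref{eq:mean} gives $Z_t\le Z_{t+1}\le N-N_e+3R$. If it is not, then $Z_t>-R$, and $-N_e-3R\le Z_{t+1}\le Z_t$.

From now on let $t+N\le T$ and $t\le u<t+N$. We have shown that $-N_e-5R\le\gamma_u-\mu_t\le N-N_e+5R$. Consequently,
\begin{equation}\label{eq:hit}
 \gamma_u=y\quad\text{if }\ y\equiv\gamma_u\ (\mathrm{mod}\ N)\ \text{ and }\ {-N_e}+5R<y-\mu_t<N-N_e-5R,
\end{equation}
because $y\pm N$ lie outside the possible range.

\emph{Step 3: the selection in one period.}
Fix a block. For $u\in J_t$, \eqref{eq:hit} gives $\gamma_u=y_u$, so $b_u=\E_{p_u}h_u$. For $u\notin J_t$ we have $|\gamma_u-\mu_u|>2R$. The event $Y^0<\gamma_u\le Y^1$ implies $|Y-\gamma_u|\le W\le R$, so in this case $b_u\le2e^{-L}$. Summation by parts and calmness give
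\begin{align*}
 \Bigl|\sum_{u\in J_t}\bigl(\E_{p_u}h_u-\E_{p_t}h_u\bigr)\Bigr|
 &=\Bigl|\sum_{l=t}^{t+N-2}(\E_{p_{l+1}}-\E_{p_l})\sum_{u\in J_t,\ u>l}h_u\Bigr|\\
 &\le2WN\eta L\le\frac1{12}.
\end{align*}
Together with \eqref{eq:count}, this shows that
\begin{equation}\label{eq:period}
 \frac12\le\sum_{u=t}^{t+N-1}b_u\le3W .
\end{equation}
The lower bound gives (H1). The upper bound gives $\sum_{t<T}b_t\le3WT/N$.

\emph{Step 4: the frequency of updates.}
At least $N_e-8R-1\ge N_e/2$ points $y\in\gamma_0+\mathbb Z$ satisfy $-N_e+5R<y-\mu_t<-3R$. By \eqref{eq:hit}, each of them is a threshold $\gamma_u$ of the period. By \eqref{eq:mean}, $\gamma_u<\mu_u-R$ at these times, so $\pi_u\ge1/2$. Hence $\sum_{t<T}\pi_t\ge\rho T/4$.

Put $Q=\rho\eta^2T/8$. The left side of (H2) is at least $2Q$. The assumption on $T$ gives $\log n+4L\le Q$ and
\[
 16\,\frac{\eta L}\delta\cdot\frac{3WT}N=\frac{384\,WL}{\rho\,\delta N\eta}\,Q\le Q^2 .
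\]
So (H2) holds. Apply Proposition \ref{prop:block} to the $m$ blocks and add the exceptional probabilities.
\end{proof}

\begin{cor}\label{cor:main}
Let $0<\varepsilon<1$ and $\Lambda=2v\log(3n)/(\delta\varepsilon)$. There are parameters, depending only on $n,v,W,\delta,\varepsilon$, with which the memoryless variant has the following property on every building-block task. With probability at least $1-\varepsilon$, the vector $p_t$ converges to a global maximizer $x^*$, and $\|p_t-x^*\|_1\le\varepsilon$ for all $t\ge T$, where
\[
 T=O\Bigl((W^2m+\sigma^2)\,\frac{W^2}{\delta^2}\,\log^5\!\Lambda\;\Bigl(\log n+\frac{W^2}{\delta^2}\log^3\!\Lambda\Bigr)\Bigr).
\]
The implied constant is absolute.
\end{cor}

\begin{proof}
Take $L=C_0\log\Lambda$, $N_e=\lceil26\sqrt{vL}\,\rceil$, $N=2N_e+1$ and $\eta=\delta/(24WNL^2)$. The least $T$ allowed in Theorem \ref{thm:main} has the stated order. Since $m\le v$ and $W^2\le v$, we have $mNT=O(\varepsilon L^9\Lambda^5)$. So $40mNTe^{-L}\le\varepsilon$ if the absolute constant $C_0$ is large enough.
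\end{proof}

For fixed $W,\delta,\varepsilon$, this is $\widetilde O((m+\sigma^2)\log n)$, where $\widetilde O$ hides powers of $\log(m+\sigma^2)$ and $\log\log n$.

\subsection{The sliding-window and the basic CE methods}

These variants use only comparisons, so the next theorem also applies after any strictly increasing transformation of the observed values. For the basic method, time is counted in iterations.

\begin{thm}\label{thm:rank}
Fix $1\le N_e<N$ and $\delta$. There are $c,C>0$, depending only on $N$ and $\delta$, with the following property. If
\[
 \eta\le\frac c{\sqrt v\,L^3},\qquad T\ge C\Bigl(\frac{\log n}{\eta^2}+\frac L{\eta^3}\Bigr),
\]
then on every building-block task both the sliding-window variant and the basic CE method succeed by time $T$ with probability at least $1-CmTe^{-L}$.
\end{thm}

With $L$ a large multiple of $\log\Lambda$, this amounts to $\widetilde O(v\log n+v^{3/2})$ evaluations.

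\begin{proof}
The constants $c_i,C_i$ below depend only on $N$ and $\delta$. After fixing them we choose $c$ small, and then $C$ large. We may assume $CmTe^{-L}<1$, and hence $e^{-L}\le1/(Cv)$. Fix a block.

\emph{Step 1: thresholds that select.}
Let $\E_pg>\delta/2$. As in \eqref{eq:conc}, $\Var_pY^1\le v$. By Chebyshev's inequality, some collection of at most $6\sqrt v$ cells $[k,k+1)$, $k\in\mathbb Z$, carries at least $3/4$ of the law of $Y^1$. Call a cell \emph{heavy} if it has mass at least $1/(24\sqrt v)$. There are at most $24\sqrt v$ heavy cells, and their total mass is at least $1/2$.

For a heavy cell let $\zeta_k$ be a median of $Y^1$ conditioned on the cell. Let $A$ be the union of the intervals $[k,\zeta_k]$. Since $Y^1$ is independent of $g$,
\begin{equation}\label{eq:cells}
 \Pr\nolimits_p(Y\in A)\ge\frac\delta8,\qquad \Pr\nolimits_p\bigl(Y^1\in[\zeta_k,k+1)\bigr)\ge\frac1{48\sqrt v}.
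\end{equation}
If $\gamma\in[k,\zeta_k]$ and $Y^1\in[\zeta_k,k+1)$, then $Y^0<\gamma\le Y^1$.

\emph{Step 2: the sliding window.}
Divide the times $t\ge N$ into consecutive groups of $N$ steps. The threshold at the last step of a group is one of the first $N-1$ values of that group.

Suppose that a group starts at time $t$ with $G_t>\delta/2$, and apply Step 1 to $p_t$. The conditional probabilities, given $x$, of the events in \eqref{eq:cells} form a family of at most $24\sqrt v+1$ functions. If the earlier steps of the group were calm for this family, then the next step is calm and has its value in $A$ with conditional probability at least
\[
 \delta/8-N\eta L-8(24\sqrt v+1)e^{-L}\ge\delta/32 .
\]
So, with conditional probability at least $(\delta/32)^N$, this happens at each of the first $N-1$ steps. In that case
\[
 b_{t+N-1}\ge\frac1{48\sqrt v}-N\eta L\ge\frac1{96\sqrt v}.
\]
Call a group \emph{good} if $b_{t+N-1}\ge1/(96\sqrt v)$ or $G_t\le\delta/2$. Each group is good with conditional probability at least $(\delta/32)^N$. Let $K=\lceil C_1\sqrt v\,L\rceil$ with $C_1$ large. By comparison with a binomial variable, any given $K$ consecutive steps contain at least $96\sqrt v$ good groups, except with probability $e^{-L}$. Thus (H1) fails with probability at most $Te^{-L}$.

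For (H2), repeat the argument with the events $\{Y\le\zeta\}$ and $\{Y\ge\zeta\}$, where $\zeta$ is a median of $Y$ at the start of the group. With conditional probability at least $4^{-N}$, the first $N-1$ steps are calm and have values at most $\zeta$. Then $\pi_{t+N-1}\ge1/4$. Hence $\sum_{t<T}\pi_t\ge c_1T$, except with probability $e^{-L}$. Since $\sum_{t<T}b_t\le T$, the assumption on $T$ gives (H2). Proposition \ref{prop:block} completes this case.

\emph{Step 3: one iteration of the basic method.}
We omit the time index and write $D=D_\eta(p)$ and $z_k=g(x^k_B)$. For an index set $E$ of size $N_e$, let $\psi_E$ be the probability that $E$ is the elite set, given $x_B^1,\dots,x_B^N$. It depends only on $z_1,\dots,z_N$, and we define it for all values of these bits by substituting them into $\Phi$. Expand
\[
 \psi_E=\sum_{I\subseteq\{1,\dots,N\}}\beta_{E,I}\prod_{k\in I}(z_k-G),\qquad|\beta_{E,I}|\le2^N .
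\]
Put $b=\sum_E\sum_{k\in E}\beta_{E,\{k\}}$. This is the sum over $k$ of the increase in the probability that sample $k$ is elite when $z_k$ is changed from $0$ to $1$. Hence $0\le b\le N$.

If $G>\delta/2$, then $b\ge c_2/\sqrt v$. Indeed, by \eqref{eq:cells} the values of samples $2,\dots,N$ all lie in $A$ with probability at least $(\delta/8)^N$. Let $\gamma$ be the $N_e$-th largest of them. Then sample $1$ has $Y^0<\gamma\le Y^1$ with conditional probability at least $1/(48\sqrt v)$. On this event it is not elite if $z_1=0$, and it is elite with probability at least $1/N$ if $z_1=1$.

Let $X_E$ be the change in $G$ caused by an update with the set $E$. By \eqref{eq:taylor},
\[
 X_E=\sum_{(S_k)_{k\in E}}\hat g\Bigl(\bigcup_kS_k\Bigr)\prod_{k\in E}\eta^{|S_k|}\chi_{S_k}(x^k),
\]
where the $S_k$ are disjoint and not all empty. Orthonormality gives $\E X_E^2=D_{N_e\eta^2}\le N\eta D$. It also shows that $\E[X_E\prod_{k\in I}(z_k-G)]$ vanishes unless $\emptyset\ne I\subseteq E$. In the remaining case, with $r=|I|$, it equals
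\[
 \Sigma_r=\sum_{\substack{S_1,\dots,S_r\\ \text{disjoint, nonempty}}}\hat g\Bigl(\bigcup_kS_k\Bigr)\prod_{k=1}^r\eta^{|S_k|}\hat g(S_k).
\]
We have $\Sigma_1=D$. For $2\le r\le N$, Cauchy--Schwarz gives
\[
 |\Sigma_r|\le\Bigl(\sum_{|S|\ge2}(r\eta)^{|S|}\hat g(S)^2\Bigr)^{1/2}D^{r/2}\le N\eta D .
\]
So the actual change $X$ satisfies $\E X=\sum_E\E[\psi_EX_E]\ge(b-C_2\eta)D$. As long as $G>\delta/2$, it follows that
\begin{equation}\label{eq:batch}
 \E X\ge bD/2,\qquad \E X^2\le2^NN\eta D\le C_3\eta\sqrt v\;\E X .
\end{equation}

An update with the set $E$ replaces $V$ by
\[
 (1-N_e\eta^2)V+\eta(1-\eta)\sum_{k\in E}\kappa(x^k)-\eta^2\sum_{\substack{k,l\in E\\k\ne l}}\sum_{i\in B}(x_i^k-p_i)(x_i^l-p_i).
\]
After multiplication by $\psi_E$, the innermost sum has expectation $\beta_{E,\{k,l\}}\sum_is_i^2\hat g(\{i\})^2$, whose absolute value is at most $2^NVD/\eta$. When $G>\delta/2$, \eqref{eq:kappa} therefore shows that the new value $V'$ satisfies
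\begin{equation}\label{eq:batchV}
 \E V'\le V\exp\bigl(-\eta^2+C_4\eta D+b\sqrt{8\eta D/\delta}\,\bigr),
\end{equation}
and our choice of $c$ ensures $C_4\eta\le b$.

\emph{Step 4: convergence of the basic method.}
Stop the process when $G_t\le\delta/2$. Let $\tilde X_t=\max(X_t,-\sqrt N\eta L)$ and $\lambda=1/(C_5\eta\sqrt v\,L)$, where $C_5=\max(C_3,\sqrt N)$. By \eqref{eq:batch}, $\exp(-\lambda\sum_{u<t}\tilde X_u)$ is a supermartingale, and $\lambda\delta/2\ge L$. By Lemma \ref{lem:jump}, applied to each $E$, we have $\Pr(\tilde X_t\ne X_t)\le2^{N+3}e^{-L}$. So the process is not stopped by time $T$, except with probability $(2^{N+3}T+1)e^{-L}$.

The bound on $A_T$ in Proposition \ref{prop:block} used only that $G_t$ is a submartingale in $[0,1]$. With \eqref{eq:batch}, it gives $\sum_{t<T}b_tD_\eta(p_t)\le4L$, except with probability $2e^{-L}$. By \eqref{eq:batchV}, Markov's inequality and Cauchy--Schwarz, except with further probability $e^{-L}$,
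\[
 V_T\le n\exp\bigl(5L-\eta^2T+\sqrt{32\eta LNT/\delta}\,\bigr)\le e^{-3L}.
\]
As before, the nearest vertex $y$ satisfies $g(y)=1$ and $U_T\le e^{-2L}$. An iteration adds $\eta\sum_{k\in E}(d(x^k)-U_t)$ to $U_t$. The mean of this increment is $\eta b_t\E_{p_t}[g(d-U_t)]$, which is nonpositive while $U_t\le1$. So, except with probability $e^{-L}$, the sequence $U_t$ stays at most $e^{-L}\le1/(2N)$ and converges. An iteration with an elite sample different from $y$ raises it by at least $\eta/2$, and any other iteration multiplies it by $1-N_e\eta$. Hence $U_t\to0$. A union bound over the blocks finishes the proof.
\end{proof}

The term $v^{3/2}$ arises because we have no counterpart of the upper bound in \eqref{eq:period} for these two variants. We do not know whether it is necessary.

\subsection{Lower bounds}

The following standard arguments show that, for fixed $W$ and $\delta$, Corollary \ref{cor:main} is optimal up to logarithmic factors at every noise level. The counting bound goes back to Erd\H{o}s and R\'enyi \cite{ER}.

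\begin{prop}
Let $W=1$, $\delta=1/2$ and $p_0=(1/2,\dots,1/2)$, and let the noise be Gaussian with variance $\sigma^2\ge0$. Suppose that an algorithm makes at most $q$ evaluations and, on every building-block task, outputs a maximizer with probability at least $3/4$. Then
\[
 q\ge\max\Bigl\{\frac{m-1}{\log_2(m+1)},\ \sigma^2\Bigr\}.
\]
\end{prop}

\begin{proof}
Let $\Phi$ be the sum, and let each $g_j$ be $x_j$ or $1-x_j$. Fix the noise sequence and the random choices of the algorithm. It then has at most $(m+1)^q$ possible outputs, each correct for one of the $2^m$ instances. Averaging gives $(m+1)^q\ge\frac34\,2^m$.

Now take two instances that differ only in $g_1$. Each evaluation contributes $1/(2\sigma^2)$ to the Kullback--Leibler divergence between the two runs. Their total variation distance is at least $1/2$, so Pinsker's inequality gives $q\ge\sigma^2$.
\end{proof}

Finally, we compare the online CEM with simulated annealing, one of the methods it is likened to in \cite{SL}. In a \emph{fixed-mutation search}, each query is either a uniformly random point or a mutation of an earlier query, which may be chosen by any rule. The mutation operator is fixed for the run. It flips either one uniformly chosen bit, or every bit independently with probability $r\le1/2$.

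\begin{prop}
For large $n$ there is a noiseless building-block task with $W=1$ and $\delta=1/2$ on which every fixed-mutation search needs $\Omega(n/\log^2n)$ evaluations to query an optimum with probability $1/2$. The memoryless CEM succeeds on it with probability $0.99$ within $O(\log^2n\,(\log\log n)^5)$ evaluations.
\end{prop}

\begin{proof}
Let $k=\lceil2\log n\rceil$ and $\ell=\lfloor n/k\rfloor-1$. Let $f$ be the sum of $k$ single bits and of the parities of $k$ further blocks, each of size at least $\ell$. The upper bound is Corollary \ref{cor:main} with $m=2k$.

If $r\ge1/\ell$, then given the past, each query satisfies the parities independently, each with probability at most $(1+e^{-2})/2<3/5$. It is therefore optimal with probability at most $(3/5)^k\le1/n$.

If $r<1/\ell$, or if one bit is flipped, a mutation changes one of the $k$ single bits with probability at most $k/\ell$. A uniform point has all of them equal to $1$ with probability $2^{-k}\le1/n$. So a given query is the first with all these bits equal to $1$ with probability $O(\log^2n/n)$. In both cases a union bound over the queries applies.
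\end{proof}

On this task the expected CE update of the parity coordinates is zero as long as they all equal $1/2$. The infinite-population dynamics therefore never moves them, and the convergence proved above depends on the fluctuations caused by individual samples.

\end{document}
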